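# The mass point at interpolation of GCV estimates with several parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one smoothing parameter and equally spaced data, GCV rarely interpolates. We show that this can fail completely when GCV chooses more than one parameter, and we find out how little is needed to repair it. All results concern cubic smoothing splines and independent normal errors.

In the single index model with $p\ge2$ covariates drawn from a bounded density with bounded support, and a link with square integrable second derivative, minimizing GCV over the direction and the smoothing parameter gives a nearly interpolating fit with probability tending to one. If the search is confined to fits with at least a fixed number $\kappa$ of residual degrees of freedom, the fit is consistent if and only if $\kappa\ge3(p-1)$. Its mean square error is then $O_P(n^{-4/5})$.

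For additive and projection pursuit models with a fixed number of terms and $q\le\sqrt n$ parameters, a constant multiple of $q$ residual degrees of freedom makes GCV asymptotically optimal on every design, provided the optimal total risk is large compared with $\sigma^2q\log n$ and small compared with $\sigma^2n$. On some designs a restriction is already necessary for an additive model with two smoothing parameters.

*Keywords:* Smoothing spline; GCV; Multiple smoothing parameters; Single index model; Undersmoothing

## 1. Introduction

Suppose that

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\quad x_i\in\mathbb R^p,\tag{1}$$

where $\varepsilon\sim N(0,\sigma^2I)$ and $\sigma^2$ is unknown. We fit a sum of $J$ cubic smoothing splines by minimizing

$$\sum_{i=1}^n\Big(y_i-\sum_{j=1}^Jg_j(\alpha_j^Tx_i)\Big)^2+\sum_{j=1}^J\lambda_j\int (g_j'')^2 .\tag{2}$$

Here $\lambda_j>0$, and $\alpha_j$ is a unit vector in a prescribed linear space of dimension $p_j$. Thus $\gamma=(\alpha_j,\lambda_j)_{j\le J}$ has $q=\sum p_j$ free parameters. In the additive model the $\alpha_j$ are coordinate vectors and $q=J$. In the single index model $J=1$ and $q=p$. The general case is projection pursuit. Write $A(\gamma)y$ for the fitted values and $B=I-A$. The GCV function of Craven and Wahba (1979) is

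$$V(\gamma)=n\,|B(\gamma)y|^2\big/\big(\operatorname{tr}B(\gamma)\big)^2,\tag{3}$$

and $\operatorname{tr}B$ is the number of residual degrees of freedom. Both $|y-Ay|^2/n$ and the variance estimate $|By|^2/\operatorname{tr}B$ are at most $V$. A value of $V$ far below $\sigma^2$ therefore means that the fit nearly interpolates.

Wahba and Wang (1995) studied such fits for one smoothing parameter. They argued that, for periodic splines and equally spaced points, the chance of a minimum of $V$ at $\lambda=0$ decays exponentially. Their simulations showed a small mass point well separated from the rest of the distribution. They also asked, in effect, whether the lower bound on $\lambda$ imposed in optimality proofs is really needed.

For one parameter, Li (1986) proved optimality under a condition on the eigenvalues. In practice GCV is routinely minimized over several smoothing parameters (Gu and Wahba, 1991; Wood, 2004), and sometimes over a parameter that moves the design points, such as a period (Oh et al., 2004). The theory is thinner there. Li (1987) treats discrete families. Gu and Ma (2005) impose trace conditions near the optimal parameters, and Kim and Huo (2014) treat a piecewise constant penalty for a single curve. Härdle et al. (1993) cross-validate an index direction and a kernel bandwidth jointly, within shrinking neighborhoods of the optimal values. To our knowledge, none of this work determines what happens to the mass point under a global search, or how much of the parameter space must be excluded.

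Our purpose is to answer these two questions. Let $\Gamma$ be the set of parameter values under consideration, and put

$$\Gamma_\kappa=\{\gamma\in\Gamma:\operatorname{tr}B(\gamma)\ge\kappa\}.$$

Throughout, $\hat\gamma$ is any point of $\Gamma_\kappa$ with $V(\hat\gamma)\le\inf_{\Gamma_\kappa}V+\sigma^2/n$. The tolerance only ensures existence, and exact minimizers qualify. Unrestricted GCV is the case $\kappa=0$.

In Section 2 we prove an oracle inequality for every design, assuming that $J$ is fixed, $q\le\sqrt n$, the optimal total risk is at most a small multiple of $n\sigma^2$, and $\kappa$ is at least a constant multiple of $q$. In Sections 3 and 4 we find the exact requirement for the single index model with a bounded, compactly supported design density. It is $\kappa\ge3(p-1)$, and without any restriction the mass point tends to one. In Section 5 we show that additive models need $\kappa\ge\lfloor J/2\rfloor$ on some designs. These are results about global minimization. A local search may miss the very narrow minima that we construct.

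The number 3 comes from a count. A pair of observations whose indices $\alpha^Tx$ differ by about $n^{-9/4}$, and whose responses differ by about $n^{-1/2}$, supplies one residual degree of freedom while keeping $V$ small. For a given direction the expected number of such pairs is of order $n^{-3/4}$. At this resolution there are about $n^{9(p-1)/4}$ directions, so the search can collect up to $3(p-1)$ pairs at once.

## 2. Arbitrary designs

We also write $f$ for the vector $(f(x_i))$. Put

$$L(\gamma)=|Ay-f|^2/\sigma^2,\qquad R(\gamma)=EL(\gamma)=|Bf|^2/\sigma^2+\operatorname{tr}A^2,\qquad R^*=\inf_\Gamma R,\qquad D=q\log n .$$

Expectations defining $R$ are conditional on the design.

**Theorem 1.** *There are positive constants $c,C,C_1$, depending only on $J$, with the following property. Let $n\ge C$ and $q\le\sqrt n$, and let the design, $f$ and $\Gamma$ be arbitrary. With probability at least $1-n^{-q}$, both of the following hold.*

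*(a) Every $\gamma$ with $V(\gamma)\le\sigma^2/2$ has $\operatorname{tr}B(\gamma)<C_1q$.*

*(b) If $C_1q\le\kappa\le n/2$ and $R^*\le cn$, then $V(\hat\gamma)\le\frac32\sigma^2$ and*

$$R^*-CE^*\le\inf_\Gamma L\le L(\hat\gamma)\le R^*+CE^*,\qquad E^*=\sqrt{R^*D}+D+\frac{(R^*)^{3/2}}{\sqrt n}.\tag{4}$$

*In particular, $L(\hat\gamma)/\inf_\Gamma L\to1$ in probability if $C_1q\le\kappa\le n/2$, $R^*/D\to\infty$ and $R^*/n\to0$.*

Nothing is assumed about spacing, ties or concurvity, and the competitor in (4) is unrestricted. Part (a) shows that extremely small values of $V$ occur only with $O(q)$ residual degrees of freedom.

In all proofs we take $\sigma=1$ and write $\tau=\operatorname{tr}A$. Let $t_{ji}=\alpha_j^Tx_i$, let $T$ have rows $(1,t_{1i},\dots,t_{Ji})$, and let

$$\Sigma_{il}=\sum_j|t_{ji}-t_{jl}|^3/(12\lambda_j).$$

Call $v$ a *contrast* if $T^Tv=0$, and let the columns of $Q$ be an orthonormal basis of the contrasts. We use the standard facts (Wahba, 1990) that $y^TBy$ is the minimum of (2) and that

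$$B=Q(I+Q^T\Sigma Q)^{-1}Q^T.$$

For a contrast $v$ it follows that

$$v^TAv\le v^T\Sigma v=\sum_j\lambda_j^{-1}\int\Big(\sum_iv_i(t_{ji}-u)_+\Big)^2du.\tag{5}$$

The first lemma says that the spectrum of $A$ cannot be flat. Its proof uses adaptive partitions in the manner of Birman and Solomyak (1967).

**Lemma 1.** *Let $\nu\ge1$ be the number of eigenvalues of $A$ that are at least $4/5$. Then $\tau\le C\nu\log(en/\nu)$.*

**Proof.** For each $j$, let $\mathcal P_j$ be a family of disjoint intervals covering the $t_{ji}$, and let $\mu(I)$ be the number of these points in $I$. Then

$$\tau\le\sum_j\sum_{I\in\mathcal P_j}\big(2+\mu(I)|I|^3/\lambda_j\big).\tag{6}$$

To see this, let $U$ be spanned by the vectors that are linear in $t_{ji}$ on one interval and zero elsewhere. It contributes at most $\dim U\le2\sum|\mathcal P_j|$ to the trace. A vector $v\perp U$ is a contrast, and in the inner sum of (5) only the points in the interval containing $u$ contribute. Sum (5) over an orthonormal basis of $U^\perp$ and apply Bessel's inequality to get (6).

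Now fix $j$ and rescale the axis so that $\lambda_j=1$. For an interval $I$, let $\phi_I$ be a rescaled copy of a fixed smooth function, equal to 1 on $I$ and supported in its triple, so that $\int(\phi_I'')^2=C_0|I|^{-3}$. Let $\ell^3=4C_0$ and consider the dyadic intervals of length $\ell2^{-k}$, $k\ge0$. Call $I$ *heavy* if $\mu(I)|I|^3\ge\ell^3$.

At least a third of the heavy intervals of a given length have nonoverlapping triples. If $g$ is a combination of their $\phi_I$ and $v=(g(t_{ji}))_i$, then $\int(g'')^2\le|v|^2/4$. Using $\frac45g$ in (2) gives $v^TBv\le|v|^2/5$. Hence each level has at most $3\nu$ heavy intervals.

Start with the nonempty intervals of level 0, which are all heavy. Bisect heavy intervals down to level $k_1=\lceil\log_2(n/\nu)\rceil$. This gives a family with $|\mathcal P_j|\le3\nu(k_1+1)$ and

$$\sum_{I\in\mathcal P_j}\mu(I)|I|^3\le\ell^3\big(|\mathcal P_j|+n8^{-k_1}\big).$$

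Now apply (6). □

Since $\nu\le2\min(R,\tau)$, Lemma 1 gives

$$\tau^2/n\le CR\,\big(\min(R,\tau)/n\big)^{1/2}.\tag{7}$$

Fix $c_0\in(0,1/2]$ so that $\tau\le c_0n$ implies $\tau^2/n\le R/2$. By Lemma 1 there is also $\theta\in(0,1)$, depending only on $J$, such that $\tau=c_0n$ implies $\nu\ge\theta n$.

The next lemma counts sign patterns, as in Goldberg and Jerrum (1995).

**Lemma 2.** *Any set of parameters on which $|Bf|\le n$ has a subset of at most $n^{Cq}$ elements that approximates every pair $(B,Bf)$ in the set to within $n^{-10}$ in Euclidean norm.*

**Proof.** We have $B=\lim_{s\to\infty}M^{-1}$, where $M=I+\Sigma+sTT^T$ is positive definite for large $s$. For each $\gamma$ choose $s$ so large that the entries of $M^{-1}$ and $M^{-1}f$ are within $n^{-12}$ of their limits.

Once the signs of the linear forms $\alpha_j^T(x_i-x_l)$ are fixed, the entries of $M$ are polynomials of degree at most 4 in the $d\le3q$ variables $\alpha_j,1/\lambda_j,s$. The entries of $M^{-1}$ and $M^{-1}f$ then have the form $P/\det M$, with degrees at most $4n$. They are determined to within $n^{-12}$ by the signs of $P-u\det M$, for $u\in n^{-12}\mathbb Z\cap[-2n,2n]$.

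Any $N\ge d$ polynomials of degree at most $k$ in $d$ real variables have at most $(8ekN/d)^d$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Applying this twice gives at most $n^{Cq}$ classes. Take one parameter from each. □

**Lemma 3.** *With probability at least $1-\frac12n^{-q}$, we have $\big||\varepsilon|^2-n\big|\le C\sqrt{nD}$ and, for every $\gamma$ with $|Bf|\le n$,*

$$|\varepsilon^TA\varepsilon-\tau|+|\varepsilon^TA^2\varepsilon-\operatorname{tr}A^2|+|\varepsilon^TBf|+|\varepsilon^TABf|\le C(\sqrt{RD}+D),$$

$$|By|^2\ge\tfrac12\operatorname{tr}B^2-CD.$$

**Proof.** For $0\preceq M\preceq I$, with probability at least $1-2e^{-u}$,

$$|\varepsilon^TM\varepsilon-\operatorname{tr}M|\le2\sqrt{u\operatorname{tr}M^2}+2u$$

(Laurent and Massart, 2000). The two linear terms are normal with variance at most $R$. Also $|By|$ is stochastically at least $|B\varepsilon|$ (Anderson, 1955). Take $u=CD$ and use a union bound over the set in Lemma 2. Passing from that set to an arbitrary $\gamma$ changes each quantity by $o(1)$. □

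**Lemma 4.** *If $C_1$ and $n$ are large enough, then with probability at least $1-\frac12n^{-q}$ every $\gamma$ with $\tau\ge c_0n$ and $\operatorname{tr}B\ge C_1q$ has $V(\gamma)>1+\theta/10$.*

**Proof.** Fix such a $\gamma$ and put $\kappa_1=C_1q\le n^{2/3}$. Let $b_i=1/(1+k_i)$, $k_i\in[0,\infty]$, be the eigenvalues of $B$, and let $u_i=nb_i/\operatorname{tr}B$. Then $\sum u_i=n$ and $u_i\le n/\kappa_1$.

At least $\theta n$ of the $u_i$ are at most $1/2$. Indeed, multiply all the $\lambda_j$ by the number $s\ge1$ that reduces $\tau$ to $c_0n$. The eigenvalues of $B$ become $s/(s+k_i)$, so the original matrix satisfies

$$\operatorname{tr}B\ge\sum_i\frac1{s+k_i}\ge\frac n{2s}.$$

By the choice of $\theta$, at least $\theta n$ indices have $k_i\ge4s$, and for these $u_i\le1/2$.

Put $t=\frac{\kappa_1}{8n}\log\frac n{\kappa_1}$, which tends to 0, and $\psi(u)=\frac12\log(1+2tu^2)$. For $u\le4$ we have $\psi(u)\ge t(1-16t)u^2$. The inequality $\psi(u)\ge2tu$ holds at $u=4$ and at $u=n/\kappa_1$. It holds in between because $\psi(u)/u$ is unimodal. Since $u^2=2u-1+(u-1)^2$,

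$$\sum_i\psi(u_i)\ge t(1-16t)\sum_i\big(2u_i-1+\tfrac14\mathbf 1\{u_i\le\tfrac12\}\big)\ge tn(1-16t)(1+\theta/4).$$

Now $nV$ is stochastically at least $\sum u_i^2z_i^2$, with independent standard normal $z_i$. Chernoff's bound gives

$$P(V\le1+\theta/8)\le\exp\Big\{tn(1+\theta/8)-\sum\psi(u_i)\Big\}\le e^{-tn\theta/16}\le n^{-\theta\kappa_1/384}.$$

For large $C_1$ this can be summed over the set in Lemma 2. Except with probability at most $e^{-n}$ we have $|\varepsilon|\le3\sqrt n$. The approximation then changes $\sqrt V$ by $o(1)$, and parameters with $|Bf|>n$ have $V\ge|By|^2/n>2$. □

**Proof of Theorem 1.** Work on the events of Lemmas 3 and 4. Parameters with $|Bf|>n$ have $V>2$ and $L>n$, and can be ignored. Put $\Delta=nV-|\varepsilon|^2$, $s=|\varepsilon|^2/n$ and $E=\sqrt{RD}+D$. Expanding (3) gives

$$(1-\tau/n)^2\Delta=L-2(\varepsilon^TA\varepsilon-s\tau)+2\varepsilon^TBf-s\tau^2/n .$$

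Since $\tau\le\sqrt{nR}$, Lemma 3 yields

$$L=R+O(E),\qquad(1-\tau/n)^2\Delta=R-\tau^2/n+O(E).$$

If $\tau\le c_0n$, then (7) gives

$$\Delta\ge-CD,\qquad R\le4\max(\Delta,0)+CD,\qquad|\Delta-R|\le C(R^{3/2}n^{-1/2}+E).\tag{8}$$

The first inequality and Lemma 4 prove (a).

For (b), take $\gamma^*\in\Gamma$ with $R(\gamma^*)\le R^*+1$. For small $c$ it has $\tau\le c_0n$, so $\gamma^*\in\Gamma_\kappa$. By (8), $\Delta(\gamma^*)\le R^*+CE^*$ and $V(\gamma^*)\le1+\theta/20$. Lemma 4 then forces $\tau(\hat\gamma)\le c_0n$. Applying (8) to $\hat\gamma$ gives first $R(\hat\gamma)\le C(R^*+D)$, and then

$$L(\hat\gamma)\le\Delta(\hat\gamma)+CE^*\le R^*+CE^*.$$

The lower bound in (4) follows from $L\ge R-CE$ and $R\ge R^*$. □

## 3. The probability of interpolation in the single index model

Now let $J=1$, fix $p\ge2$, and put $r=p-1$.

**Theorem 2.** *Let the $x_i$ be independent of each other and of $\varepsilon$, with a common bounded density of bounded support. Let $f$ be bounded. Let $\Gamma=S\times(0,\infty)$, where $S$ is a nonempty open subset of the unit sphere, and fix $\kappa\ge0$.*

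*(a) If $\kappa<3r-1$, then $V(\hat\gamma)\to0$ and $L(\hat\gamma)/n\to1$ in probability.*

*(b) If $\kappa<3r$, then $\liminf_nP\big(V(\hat\gamma)<\eta\sigma^2\big)>0$ for every $\eta>0$.*

*(c) If $\kappa\ge3r$ and $R^*/n\to0$ in probability, then (4) holds with probability tending to one.*

*In particular, let $f(x)=g(\alpha_*^Tx)$ with $\alpha_*\in S$ and $\int(g'')^2<\infty$. Then $L(\hat\gamma)/n\to0$ in probability if and only if $\kappa\ge3(p-1)$, and in that case $L(\hat\gamma)/n=O_P(n^{-4/5})$.*

In (a) and (b) the set $S$ need not contain the true direction. Wrong directions attain scores far below $\sigma^2$.

The last assertion follows from (b), (c) and the bound $R^*=O(n^{1/5})$. For that bound take $\alpha=\alpha_*$ and $\lambda=n^{1/5}$. Use $|Bf|^2\le\lambda\int(g'')^2$, and use (6) with intervals of length $n^{-1/5}$.

Rescale so that $|x_i|\le1$, and write $t_i=\alpha^Tx_i$. The density of $t_i$ is bounded uniformly in $\alpha$, and so is that of $(t_i,y_i)$. Constants may now depend on $p$, $S$, $\sup|f|$ and the design density.

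For a triple of points, let $\delta$ be the smaller gap and $H$ the diameter. Interpolating linearly at the middle point from the outer two has a Peano kernel of height at most $\delta$, supported on an interval of length $H$. So for a function $e$ the interpolation error is at most

$$\min\Big\{\Big(\delta^2H\int(e'')^2\Big)^{1/2},\ \delta H\sup|e''|\Big\},\tag{9}$$

with the supremum taken between the outer points. By (5), the triple also carries a unit contrast $v$ with

$$v^TAv\le\delta^2H/\lambda.\tag{10}$$

For distinct points $A=(I+\lambda W)^{-1}$. Here $y^TWy=\int(G'')^2$ for the natural cubic spline $G$ interpolating $y$, and $Wy$ lists the jumps of $G'''$. Label the points in increasing order. Let $h_l=t_{l+1}-t_l$, let $\delta_l,H_l$ refer to the consecutive triple centered at $t_l$, and let

$$q_l^Ty=(y_{l+1}-y_l)/h_l-(y_l-y_{l-1})/h_{l-1}.$$

Then $G''$ vanishes at the extreme points, and

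$$h_{l-1}G''(t_{l-1})+2H_lG''(t_l)+h_lG''(t_{l+1})=6q_l^Ty\tag{11}$$

(Green and Silverman, 1994, Ch. 2). Diagonal dominance of this system gives

$$W\preceq6\sum_lq_lq_l^T/H_l,\qquad\operatorname{tr}W\le36\sum_l(\delta_l^2H_l)^{-1}.\tag{12}$$

**Lemma 5.** *For each $\alpha$ and $K\ge1$, $P(\operatorname{tr}W+y^TWy>Kn^5)\le CK^{-1/2}$.*

**Proof.** Put $Y_{il}=1+(\varepsilon_i-\varepsilon_l)^2$, and separate the cases $H_l\ge1/n$ and $H_l<1/n$ in (12). Since $f$ is bounded, $\operatorname{tr}W+y^TWy$ is at most a constant times

$$\sum_{i\ne l}\frac{nY_{il}}{(t_i-t_l)^2}+\sum_{i,j,l\text{ distinct}}\frac{Y_{il}\,\mathbf 1\{|t_j-t_l|<1/n\}}{(t_i-t_l)^2|t_j-t_l|}.$$

Divide each term by $Kn^5$ and truncate it at 1. Because $\int_0^\infty\min(1,a^2/u^2)\,du=2a$, a term of the first sum then has mean at most $CK^{-1/2}n^{-2}$. A term of the second has mean at most

$$CK^{-1/2}n^{-5/2}\int_0^{1/n}h^{-1/2}dh\le CK^{-1/2}n^{-3}.$$

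Markov's inequality finishes the proof. □

**Proof of Theorem 2(a) and (b).** Let $k=3r-1$ in (a) and $k=3r$ in (b). Then $k>r$ and $k>\kappa$. For small $\eta$ and large $K$ put

$$\delta=\eta K^{-1}n^{-9/4},\qquad\zeta=\eta n^{-1/2},\qquad\lambda=\eta K^{-1}n^{-11/2}.$$

Say that $(a,b)$ is *matched* at $\alpha$ if $|t_a-t_b|\le\delta$ and $|y_a-y_b|\le\zeta$. Given observation $b$, this has probability at most $C\delta\zeta$. Unconditionally it has probability at least $c\delta\zeta$. To see this, divide $[-1,1]$ into cells of length $\delta$, apply the Cauchy–Schwarz inequality, and use the boundedness of $f$.

*Matched pairs make $V$ small.* Consider $k$ disjoint matched pairs $(a_j,b_j)$. Let $X$ be the sample with the $a_j$ deleted, and let $W$ and $G$ refer to $X$. Call the configuration *regular* if:

1. $\operatorname{tr}W+y_X^TWy_X\le Kn^5$;
2. the nearest neighbor $c_j$ of $b_j$ in $X$ is at a distance between $1/(Kn)$ and $K/n$, and the $2k$ indices $b_j,c_j$ are distinct;
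3. $|G'|\le n^{8/5}$ within distance $\delta$ of each $t_{b_j}$.

Suppose it is regular. Let $g=(G(t_i))_{i\le n}$, and let $u$ be $Wy_X$ padded with zeros. Then $|y-g|\le2\sqrt k\,\zeta$ for large $n$, and $|u|\le Kn^5$. The function $G$ is the smoothing spline of the data $g+\lambda u$, so $Bg=\lambda Au$. Hence

$$|By|\le2\sqrt k\,\zeta+\lambda Kn^5\le C\eta n^{-1/2}.$$

By (10), the disjoint triples $(a_j,b_j,c_j)$ give $\operatorname{tr}B\ge k(1-2\eta)$. For small $\eta$ we conclude that

$$(\alpha,\lambda)\in\Gamma_\kappa,\qquad V(\alpha,\lambda)\le C\eta^2.\tag{13}$$

*Most configurations are regular.* Fix $\alpha$ and the indices. Conditionally on the $k$ matches, the law of $X$ has density at most $(C/c)^k$ with respect to its unconditional law. So it suffices to treat an independent sample $X$.

Condition 1 is Lemma 5. In condition 2, the lower bound fails with probability $O(1/K)$ because the density is bounded. The upper bound fails with probability $O(1/K)$ by exchangeability, since the nearest neighbor distances sum to at most 4. Distinctness fails with probability $O(1/n)$, since the ranks of the $b_j$ are uniformly random.

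For condition 3, let $I_b$ be the union of the gaps adjacent to $t_b$. Under condition 2, within distance $\delta$ of $t_b$,

$$|G'|\le2Kn\max|y_i|+\int_{I_b}|G''|.$$

Under condition 1, $\sum_b\int_{I_b}|G''|\le C\sqrt K\,n^{5/2}$. By exchangeability, the chance that conditions 1 and 2 hold and condition 3 fails tends to 0. Altogether, a matched configuration is irregular with conditional probability at most $CK^{-1/2}+o(1)$, uniformly in $\alpha$.

*Configurations exist.* Fix an integer $M$ and take $2k$ disjoint blocks of $m=\lfloor n/(2kM)\rfloor$ observations. Let $N_j(\alpha)$ count the matched pairs with $a$ in block $2j-1$ and $b$ in block $2j$. Put

$$Z=\int_S\prod_{j\le k}N_j(\alpha)\,d\alpha,\qquad\pi=m^2\delta\zeta .$$

The processes $N_j$ are independent, so $EZ\ge c\pi^k$. Let $\omega$ be the sine of the angle between $\alpha$ and $\alpha'$. One pair is matched at both directions with probability at most $C\delta\zeta\min(1,\delta/\omega)$. Two different pairs are matched, one at each direction, with probability at most $C(\delta\zeta)^2$. Therefore

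$$EN_j(\alpha)N_j(\alpha')\le C\big(\pi^2+\pi\min(1,\delta/\omega)\big).$$

Since $k>r$, integration gives

$$EZ^2/(EZ)^2\le C(1+\delta^r\pi^{-k}),$$

where $C$ does not depend on $M$, $K$ or $\eta$. For fixed values of these, $\delta^r\pi^{-k}=O(n^{3(k-3r)/4})$. Let $Z'$ be the part of $Z$ contributed by irregular configurations. Then $EZ'\le(CK^{-1/2}+o(1))EZ$.

In case (b), take $M=1$ and $K$ so large that $EZ'\le EZ/2$ for large $n$. Then

$$P(Z-Z'>0)\ge(EZ)^2/(4EZ^2),$$

which is bounded away from 0. Now use (13).

In case (a), $\delta^r\pi^{-k}\to0$. The Paley–Zygmund inequality gives $P(Z\ge EZ/2)\ge c_1$ for large $n$, with $c_1>0$ independent of $M$, $K$ and $\eta$. The sample contains $M$ disjoint systems of blocks, and they give independent copies of $Z$. So the probability that no regular configuration exists is at most

$$(1-c_1)^M+CMK^{-1/2}+o(1).$$

Choose $M$ large and then $K$ large. Since $\eta$ is arbitrary, (13) gives $V(\hat\gamma)\to0$. Finally, $\big|\sqrt{L}-|\varepsilon|\big|\le\sqrt{nV}$, so $L(\hat\gamma)/n\to1$. □

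## 4. The threshold $3(p-1)$

We now prove Theorem 2(c). By Theorem 1(b), applied with $\kappa_1=C_1p$, it is enough to prove the following.

**Proposition.** *With probability tending to one, no $(\alpha,\lambda)$ satisfies both $3r\le\operatorname{tr}B<\kappa_1$ and $V\le2$.*

Write $a\lesssim b$ for $a\le(\log n)^Cb$. We may assume that $\max|y_i|\le\log n$.

Given $\alpha$ and a subsample, let $d_i\le d_i'$ be the distances from $t_i$ to the nearest and second nearest other points, each truncated at $1/n$. Put $\chi_i=1/(d_id_i')$. Deleting points can only decrease $\chi_i$. Also

$$\chi_i\ge n^2,\qquad1/d_i\le\chi_i/n,\qquad(\delta_iH_i)^{-1}\le\chi_i .$$

Call a point *crowded* if $\chi_i>n^3$.

**Lemma 6.** *With probability tending to one, for every $\alpha$ and every subsample,*

$$\sum_i\min(\chi_i,n^3)\le n^3\log^6n.\tag{14}$$

**Proof.** It suffices to treat the full sample. Fix $\alpha$ and $u\in[n^{-3},n^{-2}/2]$. A point with $\chi_i\ge1/u$ belongs to a *witness*. This is either a pair with $|t_i-t_j|\le nu$, or a triple with $|t_i-t_j||t_i-t_l|\le u$ and both factors below $1/n$.

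The expected number of witnesses is $\mu\le Cn^3u\log n$. The chance of $N=\lceil n^3u\log^2n\rceil$ disjoint witnesses is at most $\mu^N/N!\le e^{-\log^2n}$. Except with probability $e^{-\log^2n}$, every interval of length $4/n$ contains at most $\log^2n$ points. Every witness meets a maximal disjoint family of witnesses. So at most $3N\log^2n$ points have $\chi_i\ge1/u$.

These bounds hold simultaneously for dyadic $u$ and for $\alpha$ in an $n^{-5}$-net of the sphere. Moving to the net changes $d_id_i'$ by $O(n^{-6})$. Summing over $u$ proves (14). □

**Lemma 7.** *There is $\lambda_1\lesssim n^{-5}$ such that, with probability tending to one, $|B(\alpha,\lambda)y|\ge\min(1,\lambda/\lambda_1)$ for all $\alpha$ and $\lambda$.*

**Proof.** Split the sample into $N=\lceil\log^3n\rceil$ groups of size $m=\lfloor n/N\rfloor$. For fixed $\alpha$, count the triples in one group with $|t_i-t_j|\le m^{-2}$ and $|t_i-t_l|\le m^{-1}$.

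The mean of this count is at least $c$, by Jensen's inequality applied to nested cells of these two lengths. Its second moment is at most $C$. Indeed, two overlapping triples with $v$ distinct indices are spanned by a tree with one edge of length at most $m^{-2}$ and $v-2$ edges of length at most $m^{-1}$. Such patterns contribute $O(m^vm^{-2}m^{-(v-2)})=O(1)$.

Thus at least $cN$ groups contain such a triple, except with probability $e^{-cN}$. Using an $n^{-3}$-net, every $\alpha$ has $cN$ disjoint triples with $\delta^2H\le12m^{-5}$. Put $\lambda_1=24m^{-5}$. By (10), $\operatorname{tr}B(\alpha,\lambda_1)^2\ge cN/4$. Lemma 3 then gives $|B(\alpha,\lambda_1)y|\ge1$.

Changing $\lambda_1$ to $\lambda$ keeps the eigenvectors of $B$ and multiplies each eigenvalue by at least $\min(1,\lambda/\lambda_1)$. □

**Proof of the Proposition.** Work on the events of Lemmas 6 and 7, and suppose that $(\alpha,\lambda)$ violates the Proposition. Increase $\lambda$ slightly and then move $\alpha$ slightly. By continuity we may assume that the $t_i$ are distinct, $\operatorname{tr}B\ge3r$, and

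$$|By|\le Cn^{-1/2},\qquad\lambda\lesssim n^{-11/2}.\tag{15}$$

The second bound comes from Lemma 7. We show that there must be many observations that are close to others in both index and response, and that this is improbable.

*Step 1: close observations.* Let $X_0$ be the full sample. In $X_{j-1}$ choose the consecutive triple with the smallest $\delta^2H$. Call its middle point $a_j$, the nearer end $b_j$ and the other end $c_j$. Delete $a_j$ to obtain $X_j$. Let $B_j$ and $W_j$ refer to $X_j$, with the same $\lambda$.

The quadratic form of $B_j$ is obtained from that of $B_{j-1}$ by minimizing over $y_{a_j}$. It is therefore a Schur complement, and

$$\operatorname{tr}B_j\ge\operatorname{tr}B_{j-1}-\|B_{j-1}\|,$$

where $\|\cdot\|$ is the operator norm. Put $\beta=1/(100r)$. There are two cases.

* If $\|B_{j-1}\|\le1-n^{-\beta}$ for some $j\le3r$, then $\lambda\operatorname{tr}W_{j-1}\ge\operatorname{tr}B_{j-1}\ge n^{-\beta}$ for all $j\le3r+1$. Put $k=3r+1$ and $\xi=n^\beta$.
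* Otherwise $\lambda\operatorname{tr}W_{j-1}\ge n^\beta-1$ for all $j\le3r$. Put $k=3r$ and $\xi=n^{-\beta}$.

In both cases $\lambda\operatorname{tr}W_{j-1}\ge1/(2\xi)$ for $j\le k$.

An uncrowded point has $(\delta_l^2H_l)^{-1}\le n^2\chi_l$. By (12), (14) and (15), such points contribute $\lesssim n^{-1/2}$ in total to the bound on $\lambda\operatorname{tr}W_{j-1}$. There are $\lesssim1$ crowded points. Hence each of the $k$ chosen triples satisfies

$$\delta^2H\lesssim\xi\lambda\lesssim\Lambda,\qquad\text{where }\Lambda=\xi n^{-11/2}.\tag{16}$$

We may assume that $\lambda\ge n^{-30}$. Otherwise each of $a_1,\dots,a_{3r}$ lies within $n^{-9}$ of a point of the corresponding $X_j$. Use an $n^{-9}$-net of directions and integrate out $a_1,a_2,\dots$ in turn. This event has probability at most $Cn^{9r}(n^2n^{-9})^{3r}\to0$.

*Step 2: their responses.* Let $g$ be the fitted spline and fix $j\le k$. Let $G$ be the natural spline interpolating $g$ on $X_j$, and put $e=g-G$. Then $e$ vanishes on $X_j$, so $\int G''e''=0$. The normal equations for $g$ give

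$$\lambda\int(e'')^2=\lambda\int g''e''=\sum_{i\le j}(By)_{a_i}e(t_{a_i})\le\sqrt k\,|By|\,e^*,\qquad e^*=\max_{i\le j}|e(t_{a_i})|.$$

Apply (9) to the triples $j,j-1,\dots,1$ in that order. The outer points of each triple either lie in $X_j$ or have already been treated. By (16), $(e^*)^2\lesssim\xi\lambda\int(e'')^2$. Hence $e^*\lesssim\xi|By|$, and

$$|y_{a_j}-G(t_{a_j})|\lesssim(1+\xi)n^{-1/2}.\tag{17}$$

*Step 3: passage to a net.* Put $\rho=\xi^{1/2}n^{-9/4}$. Let $\alpha^\circ$ be a point within $\rho$ of $\alpha$ in a fixed net of $O(\rho^{-r})$ directions, and let $s_i=(\alpha^\circ)^Tx_i$. From now on $\chi_i$ is computed in $X_j$ at $\alpha^\circ$. An uncrowded point is at distance at least $n^{-2}$ from all the others, and $\rho=o(n^{-2})$. So on passing to $\alpha$ it keeps its rank, and its $\chi_i$ changes by a factor of at most 2.

Let $N=\lceil\log^2n\rceil$. Call $b\in X_j$ *clean* if no point within $N+1$ places of it in the order of the $s_i$, including $b$ itself, is crowded. For clean $b$, let $F_b$ be the sum of the $\chi_i$ over those places. By (14), all but $\lesssim1$ points are clean, and $\sum_{b\text{ clean}}F_b\lesssim n^3$.

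Write $a,b,c$ for $a_j,b_j,c_j$. If $b$ is not clean, we use only the consequence

$$|s_a-s_b|\lesssim\Lambda^{1/3}+\rho\tag{18}$$

of (16). Suppose that $b$ is clean. Then $c$ is adjacent to $b$ in the order of the $s_i$, and $h=|s_b-s_c|$ is within a factor 2 of $H$. The fitted values are $\lesssim1$, so (11) gives

$$|G''(t_l)|\le\tfrac12\max|G''(t_{l\pm1})|+(\log n)^C\chi_l$$

at uncrowded points. At such points we also have the crude bound

$$G''(t_l)^2\le8n^2\int(G'')^2\le8n^2|y|^2/\lambda\le n^{34},$$

because $G''$ is linear on an adjacent gap of length at least $n^{-2}/2$. Iterating the first inequality $N$ times shows that $|G''|\lesssim F_b$ at $t_b$ and $t_c$, and hence between them.

Combine this with (9) and (15)–(17). Replacing the $t$'s by the $s$'s changes the interpolation weight by at most $4\rho/h$. We obtain

$$|s_a-s_b|\lesssim w:=(\Lambda/h)^{1/2}+\rho,$$

$$\Big|y_a-y_b-(y_c-y_b)\frac{s_a-s_b}{s_c-s_b}\Big|\lesssim(1+\xi)n^{-1/2}+(\Lambda h)^{1/2}F_b+\frac\rho h .\tag{19}$$

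*Step 4: the probability.* Conditions (18) and (19) confine $(s_a,y_a)$ to a set determined by $\alpha^\circ$ and the observations in $X_j$. We bound the probability of this set for an independent observation, when $X_j$ satisfies (14) at $\alpha^\circ$.

The sums below run over clean points $b$ and their neighbors $c$. We have $n^{-2}\le h\le2$ and $\sum1/h\lesssim n^2$, and therefore $\sum h^{-1/2}\lesssim n^{3/2}$. It follows that

$$\sum w\lesssim n\rho,\qquad\sum w(\Lambda h)^{1/2}F_b\lesssim(\Lambda+\rho\Lambda^{1/2})n^3\lesssim\xi n^{-2},$$

$$\sum w\rho/h\lesssim(n\Lambda^{1/2}+\rho)\rho n^2\lesssim\xi n^{-2}.$$

Since $(s_a,y_a)$ and $s_a$ have bounded densities, the probability is

$$\lesssim(1+\xi)n^{1/2}\rho+\xi n^{-2}+\Lambda^{1/3}+\rho\lesssim(1+\xi)\xi^{1/2}n^{-7/4}.$$

Fix $\alpha^\circ$ and the indices $a_1,\dots,a_k$. The set attached to $a_j$ does not depend on observations $a_1,\dots,a_j$. So we may integrate out $a_1,a_2,\dots$ in turn. Summing over the at most $n^k$ choices of indices and over the net, the total probability is

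$$\lesssim\xi^{-r/2}n^{9r/4}\big((1+\xi)\xi^{1/2}n^{-3/4}\big)^k .$$

In the first case of Step 1 this is $\lesssim n^{-3/4+\beta(4r+3/2)}$. In the second it is $\lesssim n^{-\beta r}$. Both tend to 0. □

## 5. Additive models

In Theorem 2 the extra parameters move the design points. Ordinary smoothing parameters can also cause interpolation, so the restriction in Theorem 1 cannot be dropped for additive models.

**Theorem 3.** *Consider the additive model with fixed $J\ge2$ and all $\lambda_j>0$ allowed. There is a sequence of designs in $[0,1]^J$ such that, for every bounded $f$ and every fixed $\kappa<\lfloor J/2\rfloor$, we have $V(\hat\gamma)=O_P(1/n)$ and $L(\hat\gamma)/n\to1$ in probability.*

**Proof.** Put $k=\lfloor J/2\rfloor$ and $m=\lfloor n/(3k)\rfloor$. The design consists of $km$ triples, indexed by $g\le k$ and $i\le m$, and $n-3km$ single points. Give each triple and each single point its own center in $(0,1)^J$, with the centers differing in every coordinate.

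For small $s>0$, triple $(g,i)$ consists of its center and the two points displaced from it by

$$\pm(a_ie_{2g-1}+b_ie_{2g}),\qquad a_i=s^{10m+i},\quad b_i=s^{10m-i},$$

where the $e_j$ are the coordinate vectors. It carries the contrast $v_{gi}=(1,-2,1)/\sqrt6$.

Select one index $i(g)$ for each $g$, and put

$$\lambda_{2g-1}=a_{i(g)}^3s^{-3/2},\qquad\lambda_{2g}=b_{i(g)}^3s^{-3/2}.$$

If $J$ is odd, put $\lambda_J=1$. Let $s\to0$ with $n$ fixed. By (5), each selected contrast has $v^TAv=O(s^{3/2})$.

The orthogonal complement of the selected contrasts is spanned by the vectors listed below, extended by zero. Each can be interpolated with a penalty tending to 0.

* For $(1,1,1)$ or $(-1,0,1)$ on a triple of group $g$, use a function of coordinate $2g-1$ that is linear near that center and zero near the others. The penalty is $O(\lambda_{2g-1}a_m^{-2})\to0$. Single points are treated in the same way, using coordinate 1.
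* For $(0,1,0)$ on an unselected triple $(g,i)$, use a bump of half-width $a_i$ in coordinate $2g-1$ if $i<i(g)$. If $i>i(g)$, use a bump of half-width $b_i$ in coordinate $2g$. The penalty is $O(s^{3/2})$.

Thus $u^TBu\to0$ for each of these vectors $u$, and $B$ converges to the orthogonal projection $P$ on the $k$ selected contrasts. Choose $s=s_n$ so that $\|B-P\|\le n^{-2}$ for all $m^k$ selections.

The variables $v_{gi}^Ty$ are independent and normal, with unit variance and bounded means. In each group select the one with the smallest absolute value, which is $O_P(1/n)$. Then $|By|=O_P(1/n)$ and $\operatorname{tr}B\ge k-1/n$. For large $n$ this parameter lies in $\Gamma_\kappa$, and its GCV score is $O_P(1/n)$. The assertion about $L$ follows as in Theorem 2(a). □

Theorems 1 and 3 show that the number of residual degrees of freedom needed by an additive model, over all designs, lies between $\lfloor J/2\rfloor$ and a constant depending only on $J$. We have not determined its exact value.
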